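# The Parallel Complexity of Batch Acquisition in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal batch methods for Bayesian optimization evaluate $B$ points in parallel, but choose them by $B$ consecutive searches. We determine how many of these searches must be consecutive. On a search space $\mathcal X$ with $m=\log|\mathcal X|$, the worst-case number of rounds is, up to logarithmic factors,

$$\min\{B,\ B^{1/5}m^{2/5},\ m\}.$$

The upper bound holds for every kernel. It is attained by a randomly weighted version of the acquisition weighted kernel method, with a nearly linear total number of searches. The lower bound holds for every method that accesses the kernel by maximizing acquisition functions, with no restriction on these functions. We then apply the analysis to optimal experimental design in $\mathbb R^d$. A near-optimal design takes $\tilde\Theta(d^{3/5})$ rounds with general acquisition functions, and $\tilde\Theta(d^{2/3})$ rounds if only variances may be maximized.

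## 1 Introduction

In scheduling, routing and chip placement, the search space is exponentially large and each evaluation is expensive. Batch Bayesian optimization saves time by running many evaluations at once. On such spaces, however, maximizing an acquisition function is itself a combinatorial search. Methods that guarantee a diverse batch [6, 10, 18] perform one search per point, and each search waits for the previous one.

Oh, Bondesan, Gavves and Welling [18] met this obstacle with LAW, their acquisition weighted determinantal method for permutations. The first limitation they list is that greedy acquisition takes time linear in the batch size, and they ask for a method that keeps the sample efficiency of LAW while allowing massive parallelization.

We answer this question with matching bounds. Let $m=\log|\mathcal X|$ and

$$\rho(B,m)=\min\{B,B^{1/5}m^{2/5},m\}=\begin{cases}B,& B\le\sqrt m,\\ B^{1/5}m^{2/5},&\sqrt m\le B\le m^3,\\ m,& B\ge m^3.\end{cases}$$

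First, we give a method that needs $\tilde O(\rho)$ rounds of searches and returns a batch in which every point nearly maximizes the LAW objective. On permutations of $N$ items, this is at most $\tilde O(B^{1/5}N^{2/5})$ rounds, for the position kernel or any other.

Second, we show that $\tilde\Omega(\rho)$ rounds are necessary. With fewer rounds, every method has constant simple regret on problems that a single LAW batch solves.

Third, we determine the round complexity of near-optimal design, for which the classical methods make at least $d$ consecutive searches. Here weighted acquisition functions are polynomially faster than variance alone.

The unusual exponents come from convex geometry. The largest Gaussian surface area of a convex set in $\mathbb R^k$ has order $k^{1/4}$ [3, 15]. Our method uses this inequality, and our hard instances are modeled on its extremal example.

## 2 Preliminaries

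Throughout, $\mathcal X$ is finite and $m=\log|\mathcal X|\ge1$. We write the kernel as $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi:\mathcal X\to\mathbb R^d$ and $\|\phi(x)\|\le1$. The dimension $d$ is unrestricted unless stated otherwise.

### 2.1 Batch Bayesian Optimization

The surrogate is $x\mapsto\langle\theta,\phi(x)\rangle$ with a standard Gaussian prior on $\theta$ and noise variance $\lambda>0$. At the start of a batch, $\theta$ has posterior covariance $\Sigma_\emptyset$, where $0\prec\Sigma_\emptyset\preceq I$. For a sequence $S$ of selected points, put

$$\Sigma_S^{-1}=\Sigma_\emptyset^{-1}+\lambda^{-1}\sum_{x\in S}\phi(x)\phi(x)^\top,\qquad \sigma_S^2(x)=\phi(x)^\top\Sigma_S\,\phi(x).$$

Let $w(x)\in[w_-,w_+]\subset(0,\infty)$ be the acquisition weight, a known function of $x$ and $\phi(x)$. The LAW score and its maximum are

$$v_S(x)=w(x)^2\sigma_S^2(x),\qquad v_S^*=\max_x v_S(x).$$

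LAW repeatedly appends a maximizer of $v_S$. Its first point, which maximizes the acquisition function alone, costs one search and can be absorbed into $\Sigma_\emptyset$.

**Definition 2.1.** A sequence $S=(x_1,\dots,x_B)$ with prefixes $S_b$ is an *$\varepsilon$-LAW batch* if $v_{S_{b-1}}(x_b)\ge e^{-\varepsilon}v^*_{S_{b-1}}$ for every $b$.

### 2.2 Acquisition Oracles

**Definition 2.2.** A *call* is a Borel function $a:\mathcal X\times\mathbb R^d\to\mathbb R$. The oracle returns a maximizer $x$ of $a(x,\phi(x))$, together with $\phi(x)$. Ties are broken by a rule that is part of the instance. A *variance call* has the form $a(x,u)=u^\top Au$ with $A\succeq0$. A *round* consists of at most $n$ calls, all chosen before any of them is answered.

Methods may be randomized and may compute freely between rounds, but they access $\phi$ only through the oracle. Calls include expected improvement, confidence bounds, Thompson samples and LAW scores. They also include the restrictions of these functions to any subset of $\mathcal X$.

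## 3 Method

If $n$ workers maximize the same score, they return the same point. Giving each worker a random weight spreads their answers, but the weights must stay close to one for the answers to remain nearly optimal. We describe the resulting method in Subsec. 3.1, show that it is optimal in Subsec. 3.2, and treat experimental design in Subsec. 3.3.

### 3.1 Batch Acquisition using Parallel LAW

Assume $v^*_\emptyset>0$, since otherwise every sequence is an $\varepsilon$-LAW batch.

**Algorithm 1** (Parallel LAW)

*Input:* batch size $B$, number of workers $n$, accuracy $\varepsilon\in(0,1]$.

Set $S=\emptyset$, $\bar v=\infty$ and $\eta=\varepsilon^{3/2}/(25000\sqrt m)$. Repeat the following iteration, stopping as soon as $|S|=B$.

1. Find a maximizer $y_0$ of $v_S$.
2. If $v_S^*<e^{-\varepsilon/4}\bar v$, start a new *phase*: set $\bar v=v_S^*$ and $\psi(x)=w(x)\Sigma_S^{1/2}\phi(x)/\sqrt{\bar v}$.
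3. In parallel for $i=1,\dots,n$, draw $g_i\sim N(0,I)$ and find a maximizer $y_i$ of $v_S(x)\exp(\eta\langle g_i,\psi(x)\rangle)$.
4. Scan $y_1,\dots,y_n$ in order. Append $y_i$ if $v_S(y_i)\ge e^{-\varepsilon}\bar v$ for the current $S$.
5. If nothing was appended, append $y_0$.

An iteration takes two rounds. Step 4 involves no search over $\mathcal X$. The exponent in step 3 is a rescaled, centered posterior sample. A search routine can generate it at the points it visits by successive conditioning, so explicit features are not needed.

### 3.2 Round Analysis

**Theorem 3.1.** For every kernel and weight, Algorithm 1 returns an $\varepsilon$-LAW batch. It never uses more than $2B$ rounds, and its expected number of rounds is at most

$$\frac{4B}{n}+\frac{C}{\varepsilon^2}\log\Big(e+\frac B\lambda\Big)\sqrt m\,\min\{n^{1/4},\sqrt m\},$$

where $C$ is an absolute constant. With $n=\lceil B/\rho(B,m)\rceil$, it uses in expectation

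$$O\big(\varepsilon^{-2}\rho(B,m)\log(e+B/\lambda)\big)\ \text{rounds and}\ O\big(\varepsilon^{-2}B\log(e+B/\lambda)\big)\ \text{calls}.$$

The same holds with $m$ replaced by $d$, both in the algorithm and in the bounds.

*Proof.* See Supp. Sec. A. ∎

**Remark 3.2.** Since variances decrease as points are appended, an $\varepsilon$-LAW batch satisfies

$$\max_x\sigma_S(x)\le e^{\varepsilon/2}\,\frac{w_+}{w_-}\,\sigma_{S_{b-1}}(x_b)\quad\text{for every }b.\tag{1}$$

This is the property of the greedy rule on which the regret analysis of [18] rests (their Lemma A.1). That analysis therefore carries over with $w_+/w_-$ multiplied by $e^{\varepsilon/2}$.

The next theorem shows that neither more workers nor different acquisition functions can do substantially better.

**Theorem 3.3.** For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $\mathcal X$, $B$, $n$ and $\nu>0$ be arbitrary, let $\Sigma_\emptyset=I$ and $\lambda\in(0,1]$, and suppose that

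$$R=\Big\lfloor \frac{c\,\rho(B,m)}{\log(3nB)}\Big\rfloor\ge1.$$

There are a dimension $d$ and a joint distribution of a feature map $\phi$, its oracle and a unit vector $\theta$ such that the following hold.

(a) On every instance, every $\varepsilon$-LAW batch with $\varepsilon\le1$ has $\max_x\sigma_S(x)\le\alpha\,w_+/w_-$.

(b) Every method that selects $B$ points in $R$ rounds has $\max_x\sigma_S(x)\ge1/3$ with probability at least $0.9$.

(c) Let $f=\langle\theta,\phi(\cdot)\rangle$. Suppose a method interleaves $R$ rounds with up to $nB$ sequential evaluations of $f$, each with independent $N(0,\nu^2)$ noise. Then its recommendation $\hat x$ has $\max f-f(\hat x)\ge1/4$ with probability at least $0.9$.

*Proof.* See Supp. Sec. B. ∎

**Remark 3.4.** When $\nu^2\le1/m$, one LAW batch solves the problem in (c). Take $\lambda=1$ and let $\xi_b$ be the evaluation noises. The error of the posterior mean at $x$ is

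$$-\phi(x)^\top\Sigma_S\theta+\phi(x)^\top\Sigma_S\sum_b\xi_b\,\phi(x_b).$$

The first term has absolute value at most $\sigma_S(x)$. The second is centered Gaussian with variance at most $\nu^2\sigma_S^2(x)$. By (a) and a union bound, the maximizer of the posterior mean has simple regret $O(\alpha w_+/w_-)$ with probability $0.9$. Thus the lower bound concerns optimization itself, and not only the imitation of a greedy rule.

### 3.3 Optimal Design

A *design* is a probability distribution $\xi$ on $\mathcal X$. Put

$$H(\xi)=\sum_x\xi(x)\phi(x)\phi(x)^\top,\qquad \mathcal G(\xi)=\max_x\phi(x)^\top H(\xi)^{-1}\phi(x),$$

with $\mathcal G=\infty$ if $H$ is singular. If the features span $\mathbb R^d$, the minimum of $\mathcal G$ is $d$, and the minimizers are exactly the designs that maximize $\det H$ [12]. They also determine the smallest centered ellipsoid containing the features.

Let $d\ge2$, and assume that the convex hull of $\pm\phi(\mathcal X)$ contains the centered ball of a known radius $r_0>0$.

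**Theorem 3.5.** Fix $\varepsilon>0$, $\omega\ge1$ and $p\ge1$.

(a) A design with $\mathcal G\le(1+\varepsilon)d$ can be found in $O(d^{3/5}\log(d/r_0))$ expected rounds. With variance calls only, $O(d^{2/3}\log(d/r_0))$ expected rounds suffice. In both cases the support size and the expected number of calls are $O(d\log(d/r_0))$.

(b) Suppose a method makes at most $d^p$ calls per round and returns a design supported on at most $d^p$ points. Suppose it achieves $\mathcal G\le\omega d$ with probability at least $1/2$ on every instance with $r_0=1/d$. Then it needs $\Omega(d^{3/5}/\log d)$ rounds. If it makes only variance calls, it needs $\Omega(d^{2/3}/\log d)$ rounds.

*Proof.* See Supp. Sec. C. ∎

**Remark 3.6.** The exponent $3/5$ is attained by maximizing weighted variances. Weighting a variance therefore gives a polynomial saving in rounds, and no other kind of acquisition function improves the exponent further.

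## 4 Related work

Greedy variance maximization underlies the batch methods of [6, 10], and LAW [18] adds acquisition weights. All three make $B$ consecutive searches. Parallel Thompson sampling [9] needs one round per batch, but has no guarantee of the form (1). Its recent analysis for objectives of bounded RKHS norm [20] has an additive cumulative regret term at least as large as the batch size, so it does not control a single batch.

In numerical analysis, Definition 2.1 corresponds to the weak greedy rule [7], and we borrow from [7] the determinant argument for Theorem 3.3(a). The closest algorithm to ours is that of Reich, Urban and Vorloeper [19]. They filter several candidates by a threshold, as in our step 4, but guarantee only one accepted point per iteration. Submodular maximization can be done in logarithmically many rounds [2] by querying the whole ground set, which is exponentially large here.

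The classical design algorithms [21, 11] add one point per variance call, and Supp. Subsec. C.1 uses their log-determinant potential. Dubois-Taine et al. [8] accelerate the Frank–Wolfe method for smooth objectives by making randomly perturbed oracle calls in parallel. The expected perturbed maximum is also a standard potential in online learning [1]. Our new step is to bound the decrease of this potential through Gaussian surface area.

Instances that reveal one layer per round go back to Nemirovski's lower bound for parallel convex optimization [17]. The shielding layer in Supp. Subsec. C.4 plays the role of the wall of Bubeck et al. [5]. Those works concern local oracles for convex functions, whereas our oracle maximizes an arbitrary function globally. Our use of $e^{\Theta(\sqrt k)}$ random directions in dimension $k$ follows Nazarov's extremal polytope [15]. The use of hypercontractivity to show that a random subspace meets a given set follows Klartag and Regev [13]. To our knowledge, tight round bounds were not previously known for either problem studied here.

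## 5 Conclusion

We have determined, up to logarithmic factors, how far batch acquisition can be parallelized. The guarantee of LAW can be obtained in $\tilde O(\rho(B,m))$ rounds with nearly the same total number of searches, and no black-box method does better. The same analysis gives the exponents $3/5$ and $2/3$ for optimal design.

### 5.1 Limitations

We count exact searches, and not the linear algebra between them. The constants are not optimized, and we report no experiments. The lower bounds use a constructed kernel, and Theorem 3.3(c) concerns objectives of bounded RKHS norm. They do not exclude faster methods for one explicit kernel, or for regret averaged over the Gaussian process prior.

---

# Supplementary Material

We use the following facts about the standard Gaussian measure. Here $\Phi$ is the normal distribution function.

- **(G1)** The integral of the Gaussian density over the boundary of a convex set in $\mathbb R^k$ is at most $4k^{1/4}$ [3]. For an intersection of $h$ half-spaces it is at most $\sqrt{2\log h}+2$ (Nazarov; see [14]).
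- **(G2)** An $a$-Lipschitz function has variance at most $a^2$ (the Poincaré inequality).
- **(G3)** If a set has measure at least $\Phi(t)$, its $s$-neighborhood has measure at least $\Phi(t+s)$ [4].
- **(G4)** If $z,z'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then $\mathbb E\,h(z)h(z')\le\|h\|_{1+|t|}^2$ [16].

We also use that the inner product of two independent uniform unit vectors in $\mathbb R^k$ is symmetric, with even moments at most those of $N(0,1/k)$.

## A Upper Bound

The analysis has three steps.

1. A convex function with a large gradient cannot concentrate in a short interval (Lemma A.1).
2. Consequently, an iteration that exhausts its proposals lowers a bounded potential (Lemma A.2).
3. In every other iteration, each proposal is accepted with probability at least $1/2$ (Theorem A.3).

In this section we assume only that appending a point changes $\Sigma_S\succeq0$ by subtracting a positive semidefinite matrix of rank at most one, determined by $S$ and that point. We allow $m$ to be either $\log|\mathcal X|$ or $d$.

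### A.1 Decrease of the potential

**Lemma A.1.** Let $F:\mathbb R^k\to\mathbb R$ be a maximum of at most $h$ affine functions, let $I$ be an interval, and let $u\sim N(0,I_k)$. For every $\kappa>0$,

$$\mathbb P\big(F(u)\in I,\ \|\nabla F(u)\|\ge\kappa\big)\le\frac{|I|}{\kappa}\min\{4k^{1/4},\sqrt{2\log h}+2\}.$$

*Proof.* The probability is at most $\kappa^{-1}\mathbb E[\|\nabla F\|\mathbf 1_{F\in I}]$. By the coarea formula, this expectation is the integral over $t\in I$ of the Gaussian surface measure of $\{F=t\}$. For $t>\inf F$, that level set is the boundary of the convex polyhedron $\{F\le t\}$. Apply (G1). ∎

Fix a phase, so that $\psi$ and $\bar v$ are fixed and $\|\psi(x)\|\le1$. During the phase,

$$q_S(x):=v_S(x)/\bar v=\psi(x)^\top Q_S\,\psi(x),\qquad 0\preceq Q_S\preceq I.$$

Here $Q_S=\bar\Sigma^{-1/2}\Sigma_S\bar\Sigma^{-1/2}$, where $\bar\Sigma$ is the covariance at the start of the phase and pseudoinverses are used if needed. Each appended point decreases $Q_S$ by a positive semidefinite matrix of rank at most one.

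Call $S$ *live* if $\max q_S\ge e^{-\varepsilon/4}$. Define

$$F_S(g)=\max_{x:\,q_S(x)>0}\big\{\eta^{-1}\log q_S(x)+\langle g,\psi(x)\rangle\big\},$$

and let $y_S(g)$ be the maximizer. This is the proposal of a worker who draws $g$. Almost surely all maximizers share the same $\psi$, so ties do not matter.

The function $F_S$ decreases pointwise as $S$ grows. For either meaning of $m$, we have $\mathbb E\max_x|\langle g,\psi(x)\rangle|\le2\sqrt m$. Hence every live $S$ satisfies

$$-\varepsilon/(4\eta)\le\mathbb EF_S\le2\sqrt m.\tag{2}$$

Put

$$\kappa=\sqrt{\varepsilon/10},\qquad\Gamma=\min\{n^{1/4},\sqrt m\},\qquad\delta=\frac{\kappa}{96\Gamma}.$$

**Lemma A.2.** Let $S'$ extend $S$ by at most $n$ points, and let both be live. Suppose that, for a fresh Gaussian vector $g$,

$$\mathbb P\big(q_{S'}(y_S(g))<e^{-\varepsilon}\big)\ge1/2.\tag{3}$$

Then $\mathbb EF_S-\mathbb EF_{S'}\ge\delta/8$.

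*Proof.* Let $V$ be the span of the eigenvectors of $Q_S-Q_{S'}$ with eigenvalue at least $\kappa^2$, and let $P$ be the projection onto $V$. Then $\dim V\le\min\{n,d\}$, and for every $x$,

$$\kappa^2\|P\psi(x)\|^2\le q_S(x)-q_{S'}(x)\le\|P\psi(x)\|^2+\kappa^2.\tag{4}$$

Write $g=u+u'$, where $u=Pg$ and $u'$ are independent.

*Step 1: $F_S$ often has a large gradient along $V$.* Since $S$ is live,

$$\log q_S(y_S(g))\ge-\varepsilon/4-2\eta\max_x|\langle g,\psi(x)\rangle|.$$

By Markov's inequality, this is at least $-\varepsilon/2$ except with probability $16\eta\sqrt m/\varepsilon\le1/8$. Together with (3), this shows that with probability at least $3/8$,

$$(q_S-q_{S'})(y_S(g))\ge e^{-\varepsilon/2}-e^{-\varepsilon}\ge\varepsilon/5=2\kappa^2.$$

Almost everywhere, $\nabla_uF_S=P\psi(y_S(g))$. So (4) gives

$$\mathbb P(\|\nabla_uF_S\|\ge\kappa)\ge3/8.\tag{5}$$

*Step 2: where $F_{S'}$ is close to $F_S$, it barely depends on $u$.* Let

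$$Y=\{x:\ q_{S'}(x)>0,\ \|P\psi(x)\|^2\le\eta\delta/\kappa^2\},$$

and define $\tilde F$ like $F_{S'}$, with the maximum restricted to $Y$.

Suppose $F_S(g)-F_{S'}(g)\le\delta$, and put $y'=y_{S'}(g)$. Using $y'$ as a candidate in $F_S$ gives $\log q_S(y')-\log q_{S'}(y')\le\eta\delta$. Since $q_S\le1$, it follows that $q_S(y')-q_{S'}(y')\le\eta\delta$. By (4), $y'\in Y$. Therefore

$$F_S-F_{S'}\le\delta\quad\Longrightarrow\quad\tilde F\le F_S\le\tilde F+\delta.\tag{6}$$

If $Y$ is empty, then $F_S-F_{S'}>\delta$ everywhere and we are done. Otherwise $\tilde F$ is $(\sqrt{\eta\delta}/\kappa)$-Lipschitz in $u$. Put $\mu(u')=\mathbb E[\tilde F\mid u']$. By (G2) and Chebyshev's inequality,

$$\mathbb P(|\tilde F-\mu(u')|>\delta)\le\frac{\eta}{\kappa^2\delta}=\frac{96\Gamma\eta}{\kappa^3}\le\frac18.\tag{7}$$

*Step 3: anti-concentration.* Condition on $u'$ and apply Lemma A.1 on $V$. The minimum in that lemma is at most $4\Gamma$, for either meaning of $m$. Hence

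$$\mathbb P\big(F_S-\mu(u')\in[-\delta,2\delta],\ \|\nabla_uF_S\|\ge\kappa\big)\le\frac{12\Gamma\delta}{\kappa}=\frac18.\tag{8}$$

By (6), (7) and (8), the event that both $\|\nabla_uF_S\|\ge\kappa$ and $F_S-F_{S'}\le\delta$ has probability at most $1/4$. By (5), $\mathbb P(F_S-F_{S'}>\delta)\ge1/8$. Since $F_S\ge F_{S'}$, the lemma follows. ∎

### A.2 Counting the rounds

**Theorem A.3.** Suppose that $v_S^*\ge e^{-L}v_\emptyset^*$ throughout every run of Algorithm 1. Then the expected number of rounds is at most

$$4B/n+O\big(\varepsilon^{-2}(1+L)\sqrt m\,\Gamma\big).$$

*Proof.* There are at most $1+4L/\varepsilon$ phases. Set aside the last iteration of each. Every other iteration takes a live $S$ to a live $S'$ with at most $n$ additional points. Call it *saturating* if the pair $(S,S')$ satisfies (3).

By (2) and Lemma A.2, the number of saturating iterations in one phase is at most

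$$\frac8\delta\Big(2\sqrt m+\frac{\varepsilon}{4\eta}\Big)=O(\sqrt m\,\Gamma/\varepsilon).$$

To count the others, reveal the vectors $g_i$ in scanning order. For each scanned proposal, consider its conditional probability of acceptance given everything scanned before it. The expected sum of these probabilities equals the expected number of acceptances, which is at most $B$.

During a scan, the current sequence is a prefix of $S'$, so its score is pointwise at least that of $S'$. In a non-saturating iteration, each of the $n$ conditional probabilities is therefore at least $1/2$. The expected number of such iterations is at most $2B/n$. Each iteration takes two rounds. ∎

*Proof of Theorem 3.1.* Every appended point has score at least $e^{-\varepsilon}\bar v\ge e^{-\varepsilon}v_S^*$, so the output is an $\varepsilon$-LAW batch. Every iteration appends a point, so there are at most $2B$ rounds.

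Since $\Sigma_\emptyset^{-1}\succeq I$, we have $\Sigma_S^{-1}\preceq(1+B/\lambda)\Sigma_\emptyset^{-1}$. Thus Theorem A.3 applies with $L=\log(1+B/\lambda)$.

Finally let $n=\lceil B/\rho\rceil\le2B/\rho$. If $\rho=B$, use the bound $2B$. If $\rho=m$, use $\sqrt m\,\Gamma\le m$. Otherwise use $\sqrt m\,(B/\rho)^{1/4}=\rho$. The number of calls is at most $n$ times the number of rounds. ∎

## B Lower Bound

The instance consists of independent layers of decreasing size, each close to its own low-dimensional subspace. We show that, whatever is asked in round $j$, layer $j$ almost always contains an answer at least as good as any in the later layers.

### B.1 Construction

Fix $\beta\in(0,1/4]$ and $d\ge8\max\{B,m\}$. Let $C_0$ be a large absolute constant, and let $c$ be small in terms of $C_0$ and $\beta$. Write $\rho=\rho(B,m)$, $\Lambda=\log(3nB)$ and $R=\lfloor c\rho/\Lambda\rfloor\ge1$. Put

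$$\ell=\max\Big\{1,\frac{\rho^2}{20m}\Big\},\qquad M=\lceil e^\ell\rceil,\qquad k=\lceil4\ell^2\rceil,\qquad r=\lceil C_0\Lambda\rceil,$$

$$J=\big\lceil\exp\big(C_0\Lambda\beta^{-1}\sqrt{m/\ell}\big)\big\rceil,\qquad M_j=J^{R+1-j}.$$

A *block of level $j$* is generated as follows, with all draws independent.

1. Draw a standard Gaussian $d\times k$ matrix $G$ and uniform unit vectors $u_1,\dots,u_M\in\mathbb R^k$. The *centers* are $z_i=Gu_i$. Each has law $N(0,I)$.
2. For each center, draw $M_j$ pairs $(x,z_i+\beta g)$, with the label $x$ uniform in $\mathcal X$ and $g\sim N(0,I)$.

For $j=1,\dots,R+1$, *layer $j$* consists of $r$ independent blocks of level $j$. A pair $(x,\zeta)$ sets $\phi(x)=\zeta/(2\sqrt d)$. Unused labels have $\phi(x)=0$. The oracle returns the first maximizer in a fixed order that lists earlier layers first and unused labels last.

We record some consequences of these choices. Since $R\ge1$, we have $1\le\Lambda\le cm$. Also

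$$\ell\le m/20,\qquad\rho\le\sqrt{20m\ell},\qquad\rho\ell^2\le B,\qquad\log M\le2\ell\le\sqrt k.$$

It follows that $(R+1)r\le4cC_0\rho$ and $R\log J\le9cC_0m/\beta$. Let $T$ be the number of pairs, and let $U$ be the span of the columns of all the matrices $G$. For small $c$,

$$T\le(R+1)rMJ^R\le e^{m/3},\qquad \dim U\le(R+1)rk\le20cC_0B.\tag{9}$$

Call the instance *valid* if the labels are distinct and all vectors $z_i$ and $g$ have norm at most $1.5\sqrt d$. This fails with probability at most $T^2e^{-m}+2Te^{-d/8}\le3e^{-m/3}$. In a valid instance, every feature has norm at most one and lies within distance $\beta$ of $U$. We replace an invalid instance by $\phi\equiv0$.

### B.2 One layer per round

For a Borel set $\mathcal A\subset\mathcal X\times\mathbb R^d$, define

$$\pi(z)=\mathbb P_{x,g}\big((x,z+\beta g)\in\mathcal A\big),\qquad p_j(\mathcal A)=\mathbb E_{z\sim N(0,I)}\min\{1,M_j\pi(z)\}.$$

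**Lemma B.1.** If $p_j(\mathcal A)\ge1/M$, then a block of level $j$ meets $\mathcal A$ with probability at least $1/200$.

*Proof.* Let $h=\min\{1,M_j\pi\}/(Mp_j(\mathcal A))$. Then $0\le h\le\min\{1,M_j\pi\}$ and $\mathbb Eh=1/M$. Put $Z=\sum_ih(z_i)$, so that $\mathbb EZ=1$.

Given $t=\langle u_1,u_2\rangle$, the centers $z_1,z_2$ are jointly Gaussian with cross-covariance $tI$. By (G4),

$$\mathbb E[h(z_1)h(z_2)\mid t]\le M^{-2/(1+|t|)}\le M^{-2}e^{2|t|\log M}.$$

Moreover, $\mathbb Ee^{2|t|\log M}\le2e^{2(\log M)^2/k}\le2e^2$. Hence $\mathbb EZ^2\le1+2e^2<16$, and the Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge1/64$.

Given the centers, the block misses $\mathcal A$ with probability $\prod_i(1-\pi(z_i))^{M_j}\le e^{-Z}$. It therefore meets $\mathcal A$ with probability at least $(1-e^{-1/2})/64\ge1/200$. ∎

**Lemma B.2.** If $p_j(\mathcal A)\le1/M$, then a block of any level greater than $j$ meets $\mathcal A$ with probability at most $2e^{-c_1C_0\Lambda}$, where $c_1>0$ is absolute.

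*Proof.* Let $s=\beta\log J/(2\sqrt{2m})$. Suppose that $M_j\pi(z')\le1$ and $\|z-z'\|\le s$. Hölder's inequality, applied to the likelihood ratio of the two Gaussians, gives for every $b>1$

$$\pi(z)\le\pi(z')^{1-1/b}\exp\Big(\frac{(b-1)s^2}{2\beta^2}\Big).$$

Take $b=1+\beta\sqrt{2m}/s$ and use $\log M_j\le m$. Then

$$\log(M_j\pi(z))\le\frac mb+\frac{(b-1)s^2}{2\beta^2}\le\frac{\sqrt{2m}\,s}{\beta}=\frac12\log J.$$

So the set $\{M_j\pi>\sqrt J\}$ avoids the $s$-neighborhood of $\{M_j\pi\le1\}$.

The set $\{M_j\pi\le1\}$ has measure at least $1-1/M=\Phi(t_M)$. Since $M\ge3$, the quantile $t_M$ is at least an absolute positive multiple of $\sqrt\ell$. By (G3),

$$\mathbb P(M_j\pi>\sqrt J)\le1-\Phi(t_M+s)\le e^{-st_M}/M.$$

For every $y\ge0$ we have $\min\{1,y/J\}\le J^{-1/2}\min\{1,y\}+\mathbf 1[y>\sqrt J]$. A union bound over the centers now bounds the probability in the lemma by

$$Mp_{j+1}(\mathcal A)\le J^{-1/2}+e^{-st_M}.$$

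By the choice of $J$, both terms are at most $e^{-c_1C_0\Lambda}$. ∎

Consider a method that makes $R$ rounds of calls and names at most $2nB$ points. In its *idealized run*, round $j$ is answered as if only layers $1,\dots,j$ existed. A named point receives the feature of the first pair carrying its label in layers $1,\dots,R$, or zero if there is none. The idealized run is independent of layer $R+1$.

**Lemma B.3.** With probability at least $0.99$, the instance is valid, and the real and idealized runs name the same points with the same features.

*Proof.* Condition on the method's own randomness. A call $a$ in round $j$ of the idealized run depends only on the layers before $j$. Condition on these too, and view $a$ as a function of pairs. Let

$$t^*=\sup\{t:\ p_j(\{a\ge t\})\ge1/M\}.$$

By dominated convergence, $t^*$ is finite and

$$p_j(\{a\ge t^*\})\ge1/M\ge p_j(\{a>t^*\}).$$

By Lemmas B.1 and B.2, layer $j$ contains a pair with $a\ge t^*$ and no later layer contains one with $a>t^*$, except with probability

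$$e^{-r/200}+2Rr\,e^{-c_1C_0\Lambda}.$$

There are at most $nR\le e^\Lambda$ calls. For large $C_0$, the total probability of these exceptions is at most $0.005$.

An idealized answer or named point may be a label unused by the layers seen so far. It is independent of the later layers, so they use it with probability at most $Te^{-m}$. These events have total probability at most $e^{\Lambda-2m/3}$. Together with invalidity, they contribute at most $0.005$ when $c$ is small.

Outside all these events, every idealized answer is still a candidate in the full instance, and no pair in a later layer beats it. The tie rule then makes it the real answer. By induction on the rounds, the two runs agree. ∎

### B.3 Proof of Theorem 3.3

Take $\beta=\alpha/4$. Let $\zeta^*$ be the first vector of layer $R+1$. It has law $N(0,(1+\beta^2)I)$ and is independent of the idealized run.

**(a)** The claim is trivial if $\phi\equiv0$. Otherwise put $t=\dim U/B$. By (9), for small $c$ we have $t\le1/2$ and $(2\beta^2t)^{-t}\le1+\beta^2$.

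The largest $tB$ eigenvalues of the Gram matrix $K(S,S)$ sum to at most $B$. The others sum to at most $\beta^2B$, since all features are within $\beta$ of $U$. Applying the inequality of arithmetic and geometric means to each group gives

$$\det(\lambda I+K(S,S))^{1/B}\le(\lambda+1/t)^t(\lambda+2\beta^2)^{1-t}\le(\lambda+2\beta^2)(2\beta^2t)^{-t}\le\lambda+4\beta^2.$$

The determinant equals $\prod_b(\lambda+\sigma^2_{S_{b-1}}(x_b))$. Hence $\sigma_{S_{b-1}}(x_b)\le2\beta$ for some $b$. Now apply (1), noting that $2\sqrt e\,\beta\le\alpha$.

**(b)** Let $P$ be the projection onto the orthogonal complement of the features of the idealized batch. It has rank at least $7d/8$ and is independent of $\zeta^*$. Since $d\ge8/c$ is large, $\|P\zeta^*\|/(2\sqrt d)\ge1/3$ with probability at least $0.99$. On the event of Lemma B.3, the real batch satisfies $\Sigma_S\succeq P$. The claim follows.

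**(c)** Put $\theta=\zeta^*/\|\zeta^*\|$. First run the method with the objective $0$. Its evaluations are then pure noise and count as its own randomness. Apply Lemma B.3 to the evaluated and recommended points.

For any vector $u$ of norm at most one that is independent of $\theta$, we have $\mathbb E|\langle\theta,u\rangle|\le d^{-1/2}$. Choose $d$ sufficiently large. Then, with probability at least $0.97$, we have $\max f\ge1/3$, and the sum of $|f(x)|$ over the points named in this run is at most $\min\{\nu,1\}/100$.

Now couple this run with the run on $f$, using a maximal coupling at each evaluation. While the runs agree, they separate at an evaluation of $x$ with conditional probability at most $|f(x)|/\nu$. The probability that they separate at a step where the running sum of $|f|$, including that step, is at most $\nu/100$ is therefore at most $0.01$.

So with probability at least $0.96$, the run on $f$ recommends a point with $f(\hat x)\le0.01$, while $\max f\ge1/3$. ∎

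## C Optimal Design

This section proves Theorem 3.5. Constants may depend on $\varepsilon$, $\omega$ and $p$.

### C.1 From a batch to a design

We may assume $\varepsilon\le1/10$ and aim for $\mathcal G\le(1+O(\varepsilon))d$. Put

$$\varepsilon_0=\frac{\varepsilon r_0^2}{2d},\qquad A_0=\varepsilon_0I,\qquad W_0=1.$$

Run Algorithm 1 with $m=d$, $w\equiv1$ and $\Sigma_{S_b}=A_b^{-1}$. When $x$ is appended to $S_b$, set

$$\mu=\frac{e^\varepsilon-1}{\sigma_{S_b}^2(x)},\qquad A_{b+1}=A_b+\mu\,\phi(x)\phi(x)^\top,\qquad W_{b+1}=W_b+\mu.$$

This update is of the kind allowed in Sec. A.

Let $D_b=W_bv^*_{S_b}$. Each step raises $\log\det A_b$ by exactly $\varepsilon$, and raises $\log W_b$ by at most $\varepsilon e^{2\varepsilon}/D_b$. Whenever $D_b>e^{3\varepsilon}d$, the potential $\log\det(A_b/W_b)$ therefore rises by at least $\varepsilon(1-e^{-\varepsilon})\ge\varepsilon^2/2$.

The potential starts at $-d\log(1/\varepsilon_0)$. It is never positive, since $A_b\preceq W_bI$. Hence, with

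$$B=\lceil2d\varepsilon^{-2}\log(1/\varepsilon_0)\rceil+1,$$

some $b<B$ has $D_b\le e^{3\varepsilon}d\le2d$. We locate it with $B$ more variance calls, in $\lceil B/n\rceil$ rounds.

By convexity and the assumption on $r_0$, every $b$ satisfies $A_b^{-1}\preceq D_br_0^{-2}I$. Equivalently,

$$\varepsilon_0A_b^{-1}\preceq\frac{\varepsilon D_b}{2d}I.\tag{10}$$

For the chosen $b$, this gives $A_0\preceq\varepsilon A_b$. The design $\xi$ proportional to the first $b$ weights $\mu$ then satisfies

$$H(\xi)=\frac{A_b-A_0}{W_b-1}\succeq(1-\varepsilon)\frac{A_b}{W_b},\qquad\mathcal G(\xi)\le\frac{e^{3\varepsilon}}{1-\varepsilon}\,d.$$

It remains to bound $L$. For every $b$, expanding $A_b$ and using (10) gives

$$d=\operatorname{tr}(A_b^{-1}A_b)\le(1+\varepsilon/2)D_b.$$

Thus $D_b\ge d/2$, and so $\log W_b\le3\varepsilon B/d$. Since $v^*_{S_b}=D_b/W_b$ and $v_\emptyset^*\le1/\varepsilon_0$, we may take $L=O(\log(d/r_0))$.

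Theorem A.3 with $n=\lceil d^{2/5}\rceil$ now gives $O(d^{3/5}\log(d/r_0))$ expected rounds and $O(d\log(d/r_0))$ expected calls.

### C.2 Upper bound with variance calls

We change only step 3 of Algorithm 1. Put $\vartheta=64\sqrt d$ and $\eta=\varepsilon/(16\vartheta)$. Each worker draws a standard Gaussian $d\times d$ matrix $G$. Let $y_S(G)$ attain

$$F_S(G)=\max_x\big\{\eta^{-1}q_S(x)+\psi(x)^\top(\vartheta I+G)\psi(x)\big\}.$$

If $\|G\|_{\rm op}\le\vartheta$, this is a variance call after symmetrizing $G$, and the worker proposes $y_S(G)$. Otherwise it proposes nothing. The latter has probability at most $1/32$, because $\mathbb E\|G\|_{\rm op}\le2\sqrt d$.

For live $S$, the mean $\mathbb EF_S$ lies between $e^{-\varepsilon/4}/\eta$ and $1/\eta+\vartheta+2\sqrt d$. This interval has length $O(\sqrt d)$.

We claim that Lemma A.2 holds with $\delta=\kappa^2/(96\sqrt n)$. Keep the definitions of $V$ and $P$, drop the condition $q_{S'}>0$ from $Y$, and take $u=PGP$. This is a standard Gaussian vector of dimension at most $n^2$, independent of $G-u$. The gradient in $u$ of the term indexed by $x$ has norm $\|P\psi(x)\|^2$. The three steps become the following.

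1. If $\|G\|_{\rm op}\le\vartheta$, then $q_S(y_S(G))\ge e^{-\varepsilon/4}-2\eta\vartheta\ge e^{-\varepsilon/2}$. So (5) holds with $\kappa^2$ in place of $\kappa$.
2. If $F_S-F_{S'}\le\delta$, then directly $(q_S-q_{S'})(y')\le\eta\delta$, which gives (6). The function $\tilde F$ is now $(\eta\delta/\kappa^2)$-Lipschitz, so the probability in (7) is at most $(\eta/\kappa^2)^2\le1/8$.
3. By Lemma A.1, the probability in (8), with gradient threshold $\kappa^2$, is at most $12\sqrt n\,\delta/\kappa^2=1/8$.

This proves the claim. Each phase therefore has $O(\sqrt{dn})$ saturating iterations. In a non-saturating iteration, each worker supplies an accepted point with conditional probability at least $1/2-1/32$.

The proof of Theorem A.3 now gives $O(B/n+(1+L)\sqrt{dn})$ expected rounds. Taking $n=\lceil d^{1/3}\rceil$ in Subsec. C.1 completes the proof of part (a).

### C.3 Lower bound with general calls

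From now on $d$ is large. Fix $\beta\le1/4$ with $6400\beta^2\omega<1$.

**Lemma C.1.** Suppose the features in the support of a design lie within distance $\beta$ of a subspace of dimension at most $d/8$. Let $z\sim N(0,I)$ be independent of the design and the subspace. With probability at least $0.98$, every vector $u=sz/\sqrt d$ with $s\ge1/4$ satisfies $u^\top H^{-1}u>\omega d$.

*Proof.* We may assume that $H$ is invertible. Let $P$ project onto the orthogonal complement of the subspace. By the Cauchy–Schwarz inequality,

$$z^\top H^{-1}z\ge\frac{\|Pz\|^4}{z^\top PHPz}.$$

The denominator has mean $\operatorname{tr}(PHP)\le\beta^2$, so it is at most $100\beta^2$ with probability at least $0.99$. Also $\|Pz\|^2\ge d/2$ with probability at least $0.99$. On both events, $u^\top H^{-1}u\ge d/(6400\beta^2)$. ∎

Use the construction of Subsec. B.1 with $B=\lfloor d/8\rfloor$, $|\mathcal X|=\lfloor e^{d/8}\rfloor$ and $n=\lceil d^p\rceil$. Then $R=\Omega(d^{3/5}/\log d)$.

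Add $d$ new points with the fixed features $\beta e_1,\dots,\beta e_d$, where the $e_i$ are the coordinate vectors. This ensures that $r_0=1/d$ is admissible. Treat these points as a layer $0$, present in every round of the idealized run. The proof of Lemma B.3 is unchanged.

On a valid instance, the features of the idealized design lie within $\beta$ of the span of the matrices $G$ in layers $1,\dots,R$. This span has dimension at most $d/8$. Both the span and the design are independent of $\zeta^*$. Lemmas B.3 and C.1 therefore give $\mathcal G>\omega d$ with probability at least $0.97$.

### C.4 Lower bound with variance calls

**Construction.** Choose a small constant $c_2>0$, and then a smaller constant $c_3>0$. Put

$$k=\lceil d^{1/3}\rceil,\qquad M=\lceil e^k\rceil,\qquad\tau=c_2d^{2/3},\qquad\Lambda=(p+1)\log d,$$

$$r=\lceil20\Lambda\rceil,\qquad R=\lfloor c_3d^{2/3}/\Lambda\rfloor.$$

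Then $(R+1)r\le\tau$ and $(R+1)rk\le d/8$.

Layer $0$ is a $1/2$-net of the unit sphere, multiplied by $\beta\sqrt d$. For $1\le j\le R+1$, layer $j$ consists of $r$ independent blocks. A block has centers $z_i=Gu_i$ as before, and consists of the $M$ vectors

$$\zeta_i=\exp\Big(\frac{E_i-\log M-jr}{2\tau}\Big)z_i,$$

where the $E_i$ are independent standard Gumbel variables.

Features are the vectors divided by $2\sqrt d$, and ties favor earlier layers. Layer $0$ makes $r_0=1/d$ admissible. Labels are uniform in a set so large that collisions and correct guesses have total probability $o(1)$. Unused labels have feature zero, so a variance call never returns one.

**Two estimates.** For real numbers $b_i$, the variable $\max_i(b_i+E_i)-\log\sum_ie^{b_i}$ is again standard Gumbel. A standard Gumbel variable $E$ satisfies $\mathbb P(|E|>t)\le2e^{-t}$. In particular, except with probability $2e^{-k}$ per block, $|\max_iE_i-\log M|\le k$. All scale factors in the block are then at most $\sqrt2$.

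Next fix $A\succeq0$ with $\|A\|_{\rm op}=1$. Bernstein's inequality for weighted sums of squared Gaussians, with a union bound over a $1/4$-net of the unit sphere of $\mathbb R^k$, gives

$$\|G^\top AG-(\operatorname{tr}A)I\|_{\rm op}\le C_1\sqrt{dk}\tag{11}$$

except with probability $e^{-k}$, where $C_1$ is absolute.

With $A=I$, these estimates show that all features have norm at most one with probability $1-o(1)$. If this fails or labels collide, replace the instance by any fixed admissible one.

**One layer per round.** Consider a call $A$ in round $j$ of the idealized run. It is independent of layers $j,\dots,R+1$. The call $A=0$ is answered from layer $0$, so normalize $\|A\|_{\rm op}=1$. We show that, with high probability, no layer after $j$ supplies the answer.

*Case 1: $\operatorname{tr}A\le\beta^2d/8$.* By (11), every vector in a later layer has

$$\zeta^\top A\zeta\le2\big(\beta^2d/8+C_1\sqrt{dk}\big)<\beta^2d/2.$$

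The point of layer $0$ closest in direction to a top eigenvector of $A$ has value at least $(7/8)^2\beta^2d$, which is larger.

*Case 2: $\operatorname{tr}A>\beta^2d/8$.* For a block of level $j'\ge j$, put

$$Y_i=\frac{z_i^\top Az_i}{\operatorname{tr}A}-1,\qquad Z=\frac1M\sum_ie^{\tau Y_i}.$$

By (11), $|Y_i|\le8C_1\beta^{-2}\sqrt{k/d}$, so $\tau Y_i^2\le1$ when $c_2$ is small. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$,

$$\Big|\tau\log\max_i\frac{\zeta_i^\top A\zeta_i}{\operatorname{tr}A}-\big(\log Z+E-j'r\big)\Big|\le1,\tag{12}$$

where $E$ is standard Gumbel. The law of $Z$ is the same for all these blocks. Write $\bar Z=\mathbb EZ$.

The eigenvalues $a_s$ of $\tau A/\operatorname{tr}A$ are at most $8\tau/(\beta^2d)\le1/8$. Given $t=\langle u_i,u_{i'}\rangle$, a Gaussian integral gives

$$\frac{\mathbb E[e^{\tau Y_i}e^{\tau Y_{i'}}\mid t]}{\bar Z^2}=\prod_{s=1}^d\Big(1-\frac{4a_s^2t^2}{(1-2a_s)^2}\Big)^{-1/2}\le\exp\Big(8t^2\sum_sa_s^2\Big)\le e^{kt^2/4}.$$

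The last step uses $\tau^2/d\le c_2^2k$ and the smallness of $c_2$.

For $i\ne i'$ we have $\mathbb Ee^{kt^2/4}\le\sqrt2$. Hence

$$\mathbb EZ^2\le\big(\sqrt2+e^{k/4}/M\big)\bar Z^2\le3\bar Z^2.$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge\bar Z/2)\ge1/12$, and Markov's inequality gives $\mathbb P(Z>e^{r/4}\bar Z)\le e^{-r/4}$.

There are at most $d$ blocks. So, except with probability

$$(11/12)^r+3d\,(e^{-r/4}+e^{-k}),\tag{13}$$

all blocks of level at least $j$ satisfy (12), $|E|\le r/4$ and $Z\le e^{r/4}\bar Z$, and some block of level $j$ has $Z\ge\bar Z/2$. Since $r/4>2+\log2$, that block beats every later block by (12).

The bound (13) also covers the exceptions in Case 1. Summed over at most $e^\Lambda$ calls, it is $o(1)$. As in Lemma B.3, the real and idealized runs therefore agree with probability $1-o(1)$.

**Conclusion.** Every feature of the idealized design either has norm at most $\beta$ or lies in the span of the matrices $G$ in layers $1,\dots,R$. This span has dimension at most $d/8$.

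In the first block of layer $R+1$, take the index $i$ with the largest $E_i$. Its center $z_i$ is standard Gaussian and independent of the earlier layers. With probability $1-o(1)$, its scale factor is at least $e^{-(k+\tau)/(2\tau)}\ge1/2$, so its feature is $sz_i/\sqrt d$ with $s\ge1/4$.

By Lemma C.1, $\mathcal G>\omega d$ with probability at least $0.98-o(1)$. Since $R=\Omega(d^{2/3}/\log d)$, this completes the proof of Theorem 3.5. ∎
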